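# Non-Crossing and Hereditary ε-Approximations for Geometric Bipartite Matching

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An optimal Euclidean matching of two point sets in the plane has no crossing edges, and every subset of it is optimal for its own endpoints. Fast approximation algorithms guarantee neither property. We give a deterministic algorithm for each. Both accept arbitrary real coordinates and any $L_p$-norm.

For two sets of $n$ points in the plane, we compute a non-crossing ε-approximate matching in $(n/\varepsilon)^{1+o(1)}$ time. To our knowledge, the fastest earlier method was to solve the matching problem exactly, in roughly quadratic time. In any fixed dimension, we compute in $O(n\,\mathrm{poly}(\log n,1/\varepsilon))$ time a matching all of whose subsets are ε-approximate. In the plane, both properties can be obtained at once in $(n/\varepsilon)^{1+o(1)}\log\Phi$ time, where $\Phi$ bounds the spread of the points.

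**Keywords:** Matching, approximation algorithms, crossings, transshipment

## 1. INTRODUCTION

Let $A,B\subset\mathbb R^d$ be disjoint sets of $n$ points each, where $d$ is fixed, and let $\|ab\|$ denote distance in an $L_p$-norm. The cost $w(M)$ of a matching $M\subseteq A\times B$ is the total length of its edges. For $0<\varepsilon\le1/2$, a perfect matching is *ε-approximate* if its cost is at most $1+\varepsilon$ times the minimum. The *spread* of $A\cup B$ is the ratio of its largest to its smallest interpoint distance.

We call $M$ *hereditarily ε-approximate* if every subset of $M$ is an ε-approximate matching of its own endpoints. Equivalently, every alternating cycle $C$ satisfies

$$w(C\cap M)\le(1+\varepsilon)\,w(C\setminus M).\tag{1}$$

In the plane, we view an edge $(a,b)$ as a segment directed from $a$ to $b$. Two edges *cross* if they have four distinct endpoints, they intersect, and they do not point in the same direction. If no three points are collinear, a non-crossing matching is simply a set of disjoint segments.

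An optimal Euclidean matching satisfies (1) with $\varepsilon=0$ and is non-crossing. For $\varepsilon>0$, condition (1) does not exclude crossings, because uncrossing two edges may gain arbitrarily little.

Our question comes from the near-linear time algorithm of Sharathkumar and Agarwal [23]. Its analysis rests on an *alternating cycle invariant* that resembles (1), with two differences. First, lengths are measured by a random quad-tree distance, which cannot distinguish edges that join the same two sub-cells and so does not see their crossings. Second, the slack is additive, a constant times ε times the average edge length, so the invariant says nothing about shorter edges. We ask whether speed requires giving up the local properties of the optimum in this way.

**Previous work.** An optimal Euclidean matching in the plane can be computed in roughly quadratic time [2, 17]. For integer coordinates bounded by $\Delta$, the time drops to $O(n^{3/2+\delta}\log(n\Delta))$ for any fixed $\delta>0$ [22]. Deterministic near-linear approximation schemes are now known [1, 12], but they bound only the total cost.

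A non-crossing matching with no guarantee on its cost can be found in $O(n\log n)$ time [15]. Crossings can also be removed one at a time without increasing the cost. The argument of van Leeuwen and Schoone [18] bounds the number of such steps by $O(n^3)$. Bhore et al. [3] show that, on a $\Delta\times\Delta$ grid, a matching within an additive $1/(8\Delta^4)$ of the optimum is non-crossing. That accuracy is too expensive for the schemes above, and for real coordinates no accuracy depending only on $n$ suffices. We know of no earlier subquadratic algorithm for a non-crossing ε-approximate matching of arbitrary real points.

Duals with multiplicative slack, which certify (1), appear in Raghvendra's online algorithm [19]. One can achieve (1) by solving a flow problem exactly on a spanner. For fixed ε this takes $n^{1+o(1)}$ time times a factor logarithmic in the spread [4, 8]; see [10] for faster flows in graphs with small separators. For single-source shortest paths, Rozhoň et al. [21] compute distances that are exact for slightly perturbed edge lengths. Theorem 3 below is an analogue for many sources and sinks.

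**Our results.** We use the real RAM model, with unit-cost evaluation of the norm.

**THEOREM 1.** *Let $A,B\subset\mathbb R^2$. For any $L_p$-norm, a non-crossing ε-approximate matching can be computed deterministically in $(n/\varepsilon)^{1+o(1)}$ time. If the spread is at most $\Phi$, where $\Phi\ge2$, a non-crossing and hereditarily ε-approximate matching can be computed in $(n/\varepsilon)^{1+o(1)}\log\Phi$ time.*

We prove the first statement more generally for transportation with integer supplies of total $n^{O(1)}$. It also applies to uncolored points. Given any matching, color the two ends of each edge differently. The theorem then returns a non-crossing matching of the same points that is at most $1+\varepsilon$ times as long.

**THEOREM 2.** *Let $A,B\subset\mathbb R^d$, for fixed $d$ and arbitrary spread. For any $L_p$-norm, a hereditarily ε-approximate matching can be computed deterministically in $O(n\,\mathrm{poly}(\log n,1/\varepsilon))$ time.*

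Theorem 2 follows from a result on graphs.

**THEOREM 3.** *Let $G$ be a connected undirected graph with $m$ vertices and edges in total, positive real lengths $c_e$, and demands in $\{-1,0,1\}$ that sum to zero. In $O(m\,\mathrm{poly}(\log m,1/\varepsilon))$ deterministic time, one can compute an integer flow $f$ that meets the demands and a vertex potential $y$ such that:*

*(i) $y$ changes by at most $(1+\varepsilon)c_e$ across every edge $e$;*

*(ii) if $f_e\ne0$, then $y$ increases by at least $(1-\varepsilon)c_e$ in the direction of the flow.*

Thus $f$ is exactly optimal after each length is changed by a factor in $[1-\varepsilon,1+\varepsilon]$.

The algorithms rest on three ideas.

- We approximate the norm by an integer distance that counts separating lines from a few directions. Line counting is also the potential used in [18]. Under our distance, edges of an optimal solution can cross only if their directions lie in the same cone (Section 2).
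- Inside a cone, every way of pairing the points has the same cost. We therefore use an exact flow only to assign *points* to cones, and we recurse on each cone with a new direction. Later decisions cannot disturb earlier optimality, and median directions give depth $O(\log n)$ (Sections 3, 4). The sparse flow networks are standard; compare [5, 14].
- For Theorem 3, we maintain (i) and (ii) on every edge while repeatedly halving the cost of the unmet demand. Following [13, 23], we penalize changes to the current solution, here in proportion to their length. The penalty makes each halving step well conditioned for Sherman's method [24] (Sections 5, 6).

## 2. A LINE-COUNTING DISTANCE

Let $P=A\cup B\subset\mathbb R^2$ and $N=|P|$. Each point $x$ has an integer supply $s(x)\ge0$, and the supplies of $A$ and of $B$ each sum to $U=n^{O(1)}$. A *plan* for $s$ is a multiset of edges of $A\times B$ in which each $x$ has degree $s(x)$. We store each distinct edge once, with its multiplicity. Perfect matchings are the plans for $s\equiv1$. Let OPT be the minimum cost of a plan.

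A nonzero vector $u$ defines two orders on $P$. Both sort by $\det(u,x)$. One breaks ties by increasing $\langle u,x\rangle$, and the other by decreasing $\langle u,x\rangle$. For small $t>0$, these are the orders induced by the linear functions $\det(u,x)\pm t\langle u,x\rangle$, which are injective on $P$. A *ruler* is a function $\pi:P\to\mathbb Z$ that is strictly increasing in one of these orders.

Let $\Theta$ be a set of pairwise non-parallel vectors. Choose one ruler for each of the $2|\Theta|$ orders, and set

$$\chi(a,b)=\sum_\pi|\pi(a)-\pi(b)|.$$

The lines $\mathbb Ru$, $u\in\Theta$, divide $\mathbb R^2\setminus\{0\}$ into open sectors and open rays. We call both kinds of region *cones* of $\Theta$.

For the two rulers of $u$, the signs of $\pi(b)-\pi(a)$ record whether $b-a$ points left of $u$, right of $u$, along $u$, or along $-u$. Hence the signs of all the rulers determine the cone containing $b-a$, and conversely. This gives two properties.

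**(D1)** For each cone $C$, there is a signed sum $\sigma_C$ of the rulers such that $\chi(a,b)=\sigma_C(b)-\sigma_C(a)$ whenever $b-a\in C$.

**(D2)** If two edges have directions in different cones, some ruler increases along one and decreases along the other.

**LEMMA 1.** *Let $(a,b)$ and $(a',b')$ be crossing edges whose directions lie in different cones of $\Theta$. Then*

$$\chi(a,b')+\chi(a',b)<\chi(a,b)+\chi(a',b').$$

*Moreover, any convex open sector containing $b-a$ and $b'-a'$ also contains $b'-a$ and $b-a'$.*

PROOF. Let $z$ be a common point of the edges. Extend each ruler $\pi$ to the plane as a strictly increasing function of its linear function. Then $\pi(z)$ lies between $\pi(a)$ and $\pi(b)$, and also between $\pi(a')$ and $\pi(b')$. The triangle inequality through $\pi(z)$ gives

$$|\pi(a)-\pi(b')|+|\pi(a')-\pi(b)|\le|\pi(a)-\pi(b)|+|\pi(a')-\pi(b')|.$$

By (D2) and symmetry, some ruler has $\pi(a)<\pi(b)$ and $\pi(b')<\pi(a')$. For this ruler,

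$$\max\{\pi(a),\pi(b')\}\le\pi(z)\le\min\{\pi(a'),\pi(b)\}.$$

Equality in the triangle inequality would force both of these inequalities to be equalities. Since $\pi$ is injective on each segment, that would give $z\in\{a,b'\}$ and $z\in\{a',b\}$. The four endpoints are distinct, so the inequality is strict for this ruler.

Finally, $b'-a=(z-a)+(b'-z)$. Each summand is zero or lies in the sector, and they are not both zero. The same holds for $b-a'$. ∎

**LEMMA 2.** *In $(n/\varepsilon)^{1+o(1)}$ time, one can construct $\Theta$, with $2\le|\Theta|=O(1/\varepsilon)$, and rulers with values at most $(n/\varepsilon)^{O(1)}$, such that every χ-optimal plan has cost at most $(1+2\varepsilon)\mathrm{OPT}$.*

*With an extra factor $\log\Phi$ in the time and $\Phi$ in the values, one can instead ensure that every χ-optimal perfect matching is hereditarily $2\varepsilon$-approximate.*

PROOF. Choose a centrally symmetric polygon with $2k=O(1/\varepsilon)$ sides that contains the dual unit ball and lies in its $(1+\varepsilon)$-dilate. Such a polygon is a Minkowski sum of $k$ segments, so its support function is a sum of $k$ absolute values of linear functions. This gives a set $\Theta$ of size $k$ with

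$$\|x\|\le\sum_{u\in\Theta}|\det(u,x)|\le(1+\varepsilon)\|x\|.$$

Fix $\delta>0$ and a positive integer $\Gamma$. Each ruler starts at zero. Between consecutive points $x,x'$ in its order, it increases by

$$\min\{\lfloor\det(u,x'-x)/\delta\rfloor+1,\ \Gamma\}.$$

Each increment is found by binary search in $O(\log\Gamma)$ time. If an increment equal to $\Gamma$ separates $a$ from $b$, then $\chi(a,b)\ge\Gamma$. Otherwise every increment between them has been rounded up. Therefore

$$\min\{\|ab\|,\delta\Gamma/2\}\le\frac\delta2\,\chi(a,b)\le(1+\varepsilon)\|ab\|+kN\delta.\tag{2}$$

The Euclidean minimum spanning tree stretches distances by a factor of at most $N$. Routing the supplies on this tree gives, in $O(N\log N)$ time, a number $W$ with $\mathrm{OPT}\le W\le2N\cdot\mathrm{OPT}$. Set

$$\delta=\frac{\varepsilon W}{2kN^2U},\qquad\Gamma=\lceil8W/\delta\rceil.$$

By (2), the minimum cost of a plan under $(\delta/2)\chi$ is at most $(1+2\varepsilon)\mathrm{OPT}<\delta\Gamma/2$. Every edge of a χ-optimal plan thus satisfies $\|ab\|\le(\delta/2)\chi(a,b)$, and the first claim follows.

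For the second claim, let $\rho$ be a lower bound on the smallest interpoint distance, accurate to a constant factor. Set $\delta=\varepsilon\rho/(kN)$, and choose $\Gamma=O(kN\Phi/\varepsilon)$ so that $\delta\Gamma/2$ exceeds the diameter. Then (2) gives

$$\|ab\|\le(\delta/2)\chi(a,b)\le(1+2\varepsilon)\|ab\|$$

for all pairs. Every subset of a χ-optimal matching is χ-optimal for its endpoints, which proves the claim. ∎

## 3. CLASSIFYING POINTS BY CONES

An *instance* $(K,s)$ consists of supplies $s$ and a set $K$ of allowed directions. The set $K$ is the whole plane, an open sector of angle less than $180^\circ$, or an open ray. A plan for $(K,s)$ is a plan for $s$ in which every edge satisfies $b-a\in K$. The instance is *feasible* if it has a plan. Its *size* is the number of points with positive supply.

We use the following theorem of van den Brand et al. [4], which derandomizes [8]. Suppose a network has $m$ arcs, integer demands and capacities bounded by $U$, and integer costs bounded in absolute value by $L$, where $U,L\ge2$. Then an integral minimum-cost flow can be computed deterministically in $m^{1+o(1)}\log U\log L$ time.

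**LEMMA 3.** *Let $(K,s)$ be a feasible instance of size $\nu$, where $K$ is not a ray. Let χ be defined by a set $\Theta$ of $k$ vectors, with $k\ge2$ if $K$ is the plane. One minimum-cost flow computation on $O(k\nu\log\nu)$ arcs yields a decomposition $s=\sum_Cs_C$, over the cones $C$ of $\Theta$ that meet $K$, such that:*

*(i) every instance $(K\cap C,s_C)$ is feasible;*

*(ii) for every choice of one plan for each of these instances, their union is a χ-optimal plan for $(K,s)$.*

PROOF. For each $C$, there are two functions $\alpha,\beta$ such that

$$b-a\in K\cap C\iff\alpha(a)<\alpha(b)\text{ and }\beta(a)<\beta(b).$$

For a sector, take the linear functions that define its sides. For a ray, take the two rulers of its direction with suitable signs.

We represent this relation by an acyclic graph on copies $x_C$ of the points and some auxiliary vertices. Whenever we sort, points of $B$ precede points of $A$ in case of a tie. Build a balanced binary tree on the points sorted by $\alpha$. At each internal node, take the $A$-points of the left subtree and the $B$-points of the right subtree, and sort them by $\beta$. Create a directed path with one new vertex for each of these points, in that order. Add an arc from each $a_C$ to its vertex on the path, and from the vertex of each $b$ to $b_C$. The graph has $O(\nu\log\nu)$ arcs, and $a_C$ reaches $b_C$ exactly when $b-a\in K\cap C$.

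Give all these arcs cost zero. Add arcs $a\to a_C$ of cost $-\sigma_C(a)$ and arcs $b_C\to b$ of cost $\sigma_C(b)$. Each $a$ supplies $s(a)$ units, each $b$ demands $s(b)$ units, and all capacities are $U$. Consecutive cones differ in the sign of one ruler, so all values $\sigma_C(x)$ can be computed in $O(k\nu)$ time.

By (D1), every plan gives an integral flow whose cost is the χ-cost of the plan. Path decomposition gives the converse. Compute an optimal flow, and let $s_C(x)$ be the flow on the arc joining $x$ and $x_C$. Decomposing the flow within the graph for $C$ proves (i).

By (D1) again, *every* plan for $(K\cap C,s_C)$ has χ-cost

$$\sum_{b\in B}s_C(b)\sigma_C(b)-\sum_{a\in A}s_C(a)\sigma_C(a).$$

The sum over $C$ is the cost of the optimal flow, which proves (ii). ∎

We call this procedure SPLIT.

## 4. THE NON-CROSSING ALGORITHM

The algorithm builds a tree of feasible instances. At the root, it applies SPLIT to $(\mathbb R^2,s)$ with the distance of Lemma 2. The nonempty instances returned by SPLIT become the children. Every other node $(K,s)$ is processed as follows.

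- **If $K$ is a sector,** consider all ordered pairs $x,x'$ of points of positive supply with $x'-x\in K$. Let $u$ be a median of their directions. Apply SPLIT with $\Theta=\{u\}$, using as rulers the ranks of these points in the two orders of $u$. The children lie in at most two sectors and one ray.
- **If $K$ is a ray** with direction $u$, the node is a leaf. Sort the points lexicographically by $(\det(u,x),\langle u,x\rangle)$, and pair the $i$th unit of supply in $A$ with the $i$th unit in $B$.

At a leaf, feasibility implies that the supplies balance on each line parallel to $u$. It also implies that every prefix of such a line has at least as much supply in $A$ as in $B$. The pairing is therefore a plan for $(K,s)$, and it has fewer distinct edges than points. The output $M$ is the union of the leaf plans.

By induction from the leaves, Lemma 3 gives the *optimality invariant*:

**(OI)** At every internal node, the union of the leaf plans below it is an optimal plan for that node's instance, under that node's distance χ.

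At the root, (OI) and Lemma 2 give the cost guarantees of Theorem 1, after halving ε. We next show that $M$ is non-crossing, and then use this fact to bound the running time.

**LEMMA 4.** *No two edges of $M$ cross.*

PROOF. Two crossing edges have different directions, so they come from different leaves. Let $(K,s)$ be the lowest common ancestor of these leaves. Both directions lie in $K$, but in different cones of that node's set $\Theta$. Exchange the $B$-endpoints of one copy of each edge. By Lemma 1, the new edges have directions in $K$ and smaller total χ-cost. This contradicts (OI). ∎

**LEMMA 5.** *The tree has depth $O(\log n)$. Any family of nodes with pairwise disjoint sets $K$ has total size at most $6N$.*

PROOF. For a sector node, count the ordered pairs used to choose the median. This number is at most $N^2$, and it is positive by feasibility. It is at least halved in each child that is a sector. This bounds the depth.

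By Lemma 4, two edges of $M$ meet only at a common endpoint or along a common line. Their union is therefore a plane straight-line graph on $P$, whose degrees sum to at most $6N$. If $x$ has positive supply at a node $(K,s)$, then $M$ has an edge at $x$ with direction in $K$. For disjoint sets $K$, these edges leave $x$ along different rays. Hence the number of nodes of the family that contain $x$ is at most its degree in the plane graph. ∎

At a node of size $\nu$, the median direction is found in $O(\nu\log\nu)$ time by slope selection [9]. Indeed, in coordinates where $K$ is the positive quadrant, the relevant pairs are those of finite positive slope. Their range of ranks is found by counting inversions.

Below the root, all arc costs are $O(n)$ in absolute value. By Lemma 5, each of the $O(\log n)$ levels takes $n^{1+o(1)}$ time, and the output has $O(n)$ distinct edges. The root network has $O((n/\varepsilon)\log n)$ arcs. It is solved in $(n/\varepsilon)^{1+o(1)}$ time, with an extra factor $\log\Phi$ in the hereditary case. This proves Theorem 1.

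## 5. REFINING A TIGHT FLOW

We now turn to Theorem 3. Let $H$ be a connected graph with edge lengths $c_e$, and orient its edges arbitrarily. For a flow $g$, let $\partial g(v)$ be the inflow minus the outflow at $v$, and let $|g|_c=\sum_ec_e|g_e|$. For a potential $q$ and an edge $e=(u,v)$, put $\nabla q_e=q(v)-q(u)$. For demands $r$ that sum to zero, define

$$\|r\|_H=\min\{|g|_c:\partial g=r\}.$$

We use a *linear cost approximator*, in the sense of Sherman [24]. Suppose $H$ has $O(m)$ edges, with lengths within a factor $(m/\varepsilon)^{O(1)}$ of each other. There is a linear map $R$ such that

$$\|r\|_H\le\|Rr\|_1\le\kappa\|r\|_H,\qquad\kappa=\mathrm{polylog}(m/\varepsilon),\tag{3}$$

for all $r$ that sum to zero. The map can be constructed, and $R$ and $R^{\mathsf T}$ can be applied, deterministically in $|E(H)|\,\mathrm{polylog}(m/\varepsilon)$ time [11, 20].

An edge with flow $f_e$ and a real *slope* $z_e$ is *τ-tight* if

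$$|z_e|\le1+\tau,\qquad\text{and}\qquad f_e=0\ \text{ or }\ \operatorname{sgn}(f_e)z_e\ge1-\tau.$$

Theorem 3 asks that every edge be ε-tight for the slopes $z_e=\nabla y_e/c_e$. The next lemma allows arbitrary slopes.

**LEMMA 6.** *Let $H$ be as above, and suppose each edge $e$ is $\tau_e$-tight for $(f,z)$, where $0\le\tau_e\le1/2$. Let $\mu$ be demands with $\|\mu-\partial f\|_H\le D$, and let $0<\eta\le1/4$. In $|E(H)|\,\eta^{-4}\,\mathrm{polylog}(m/\varepsilon)$ time, one can compute a flow $f'$ and a potential $q$ such that:*

*(i) each edge is $(\tau_e+2\eta)$-tight for $f'$ and the slopes $z'_e=z_e+\nabla q_e/c_e$;*

*(ii) $\|\mu-\partial f'\|_H\le D/2$;*

*(iii) $|f'-f|_c\le6D/\eta$.*

PROOF. Put $r=\mu-\partial f$ and $\omega_e=\max\{|z_e|,1-\tau_e\}$. Define the *net cost* of a change $g$ by

$$h(g)=\sum_ec_e\big(\omega_e|f_e+g_e|-z_e(f_e+g_e)+\eta|g_e|\big).$$

Tightness gives $h(0)=0$. The function $h$ is convex and 4-Lipschitz with respect to $|\cdot|_c$, and $h(g)\ge\eta|g|_c$.

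Let $V=\min\{h(g):\partial g=r\}$. Then $V\le4D$, so a minimizer $g^*$ has $|g^*|_c\le4D/\eta$. Set $\Lambda=5D/\eta$ and $\gamma=\eta D/4$.

*Computing the change.* Consider

$$F(g,\xi)=h(g)+5\,\xi^{\mathsf T}R(r-\partial g),\qquad|g|_c\le2\Lambda,\quad\|\xi\|_\infty\le1.$$

By (3), $F$ is $(4+5\kappa)$-Lipschitz in $g$. Choose $g_1,\dots,g_T$ by multiplicative weights on the $2|E(H)|$ vertices of the ball $|g|_c\le2\Lambda$. At step $t$, use a subgradient of $F(\cdot,\xi_t)$ at $g_t$ as the loss, where $\xi_t$ is the sign vector of $R(r-\partial g_t)$.

The average regret is $O(\kappa\Lambda\sqrt{(\log m)/T})$ [7]. It is at most $\gamma$ for some $T=O(\kappa^2\eta^{-4}\log m)$. Each $\xi_t$ maximizes $F(g_t,\cdot)$, and $F$ is convex in $g$ and affine in $\xi$. The averages $\bar g,\bar\xi$ therefore satisfy

$$\max_\xi F(\bar g,\xi)\le\min_gF(g,\bar\xi)+\gamma\le V+\gamma.\tag{4}$$

The last step uses $g=g^*$.

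Let $\rho=\|r-\partial\bar g\|_H$. Routing this remainder optimally shows that $V\le h(\bar g)+4\rho$. On the other hand, (3) and (4) give $h(\bar g)+5\rho\le V+\gamma$. Hence

$$\rho\le\gamma,\qquad|\bar g|_c\le(V+\gamma)/\eta\le\Lambda.\tag{5}$$

*Restoring tightness.* Put $q=5R^{\mathsf T}\bar\xi$. Up to an additive constant, $F(g,\bar\xi)$ equals

$$\Psi(g)=\sum_ec_e\big(\omega_e|f_e+g_e|-z'_e(f_e+g_e)+\eta|g_e|\big).$$

By (4) and (5),

$$\Psi(g)\ge\Psi(\bar g)-\gamma\qquad\text{whenever }|g-\bar g|_c\le\Lambda.\tag{6}$$

Adding $\operatorname{sgn}(z'_e)\Lambda/c_e$ to $\bar g_e$ increases $\Psi$ by at most $\Lambda(\omega_e+\eta-|z'_e|)$. So (6) gives, for every edge,

$$|z'_e|\le\omega_e+\eta+\gamma/\Lambda\le1+\tau_e+2\eta.$$

Write $\hat f=f+\bar g$. Call $e$ *bad* if $\hat f_e\ne0$ and $\operatorname{sgn}(\hat f_e)z'_e<1-\tau_e-2\eta$. Let $S$ be the sum of $c_e|\hat f_e|$ over the bad edges. Moving the flow on a bad edge toward zero decreases $\Psi$, per unit of $|\cdot|_c$, by at least

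$$\omega_e-\operatorname{sgn}(\hat f_e)z'_e-\eta\ge\eta.$$

By (6), $\eta\min\{S,\Lambda\}\le\gamma$. Since $\Lambda>D/4$, it follows that $S\le D/4$.

Let $f'$ be zero on the bad edges and equal to $\hat f$ elsewhere. Then (i) holds. By (5), the unmet demand has norm at most $\gamma+S\le D/2$. Finally, $|f'-f|_c\le\Lambda+S\le6D/\eta$. ∎

We also need a standard rounding step.

**LEMMA 7.** *Let $\mu$ be integer demands, and let $f$ be a flow with $\|\mu-\partial f\|_1<1$. In near-linear time, each $f_e$ can be rounded up or down to an integer so that the result meets $\mu$ exactly. The rounding preserves the tightness of every edge.*

PROOF. While the edges with non-integer flow contain a cycle, push flow around it until one of them becomes integral. Dynamic trees implement this in near-linear time [16]. The non-integer edges now form a forest.

On each tree, including each isolated vertex, the unmet demands sum to an integer of absolute value less than one. That sum is zero, so we can route the unmet demands within the forest. This changes each edge by less than one. All demands are now met, and removing leaves one at a time shows that the flow is integral.

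No flow has changed sign, and no zero flow has become nonzero. Tightness is therefore preserved. ∎

## 6. THE HEREDITARY ALGORITHM

Repeating Lemma 6 on all of $G$ would take a number of rounds that depends on the range of the lengths. We avoid this by introducing the edges in decreasing order of length. For a sufficiently large constant $C_0$, set

$$\beta=C_0(m/\varepsilon)^4,\qquad J=\lceil\log_2(24m^3\beta)\rceil,\qquad\eta=\frac{\varepsilon}{12J}.$$

Then $8/\beta\le\varepsilon/2$ and $36m^3/(\eta\beta)\le1/4$.

Let $\mu$ be the demands. Initially $f=0$, $y=0$, and every edge is *dormant*. The connected components of the spanning subgraph of dormant edges are called *clusters*. Between stages we maintain three invariants.

**(I1)** The flow $f$ is integral and vanishes on dormant edges, and $y$ is constant on each cluster.

**(I2)** The unmet demand $\mu-\partial f$ sums to zero on each cluster.

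**(I3)** Every edge is ε-tight for $f$ and the slopes $\nabla y_e/c_e$.

While dormant edges remain, let $\ell$ be the greatest length of one, and perform the following stage.

1. Wake all dormant edges longer than $\ell/\beta$. An awake edge is *active* if its length is less than $\ell\beta^2$, and *frozen* otherwise.
2. Contract the new clusters. Let $H$ consist of the active edges that are not loops, together with their endpoints. The demand of a node is the total demand of its cluster minus the net inflow on frozen edges.
3. Add a *hub* of demand zero. Join it to every node of $H$ by an edge of length $\ell\beta$, with initial flow and slope zero.
4. Apply Lemma 6 $J$ times, starting with $D=3m^3\ell$ and halving $D$ each time.
5. Delete the hub and round the flow by Lemma 7. Sum the $J$ potentials, shift the sum so that it vanishes at the hub, and add it to $y$ on the clusters that are nodes of $H$.

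When no dormant edge remains, the invariants give the conclusions of Theorem 3. We first bound the running time and then prove the invariants.

The value $\ell$ drops by a factor of at least $\beta$ in each stage. An active edge satisfies $\ell/\beta<c_e<\ell\beta^2$, so each edge is active in at most three stages. The graphs $H$ thus have total size $O(m)$, and the lengths in each lie within a factor $\beta^3$.

All clusters occur in Kruskal's algorithm, so we can order the vertices to make every cluster an interval. Locating a cluster, summing its demands, and adding to its potential then take $O(\log m)$ time each. The total time is $O(m\,\mathrm{poly}(\log m,1/\varepsilon))$.

**LEMMA 8.** *Every stage is well defined and preserves (I1)–(I3).*

PROOF. Before the stage, contract the old clusters. By (I1)–(I3), $f$ meets the contracted demands and $y$ strictly increases along it. Hence $f$ is acyclic there, and $|f_e|\le m$ on every edge. In the original graph, therefore, $\|\mu-\partial f\|_1\le3m^2$.

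An active loop has slope zero and so carries no flow. A new cluster that is not a node of $H$ is an entire old cluster, so its unmet demand is zero. By (I2), all other unmet demand can be routed within the old clusters, along paths of length at most $m\ell$. The initial value $D=3m^3\ell$ is thus valid.

An edge is 0-tight when it wakes, and a hub edge is 0-tight when it is created. Each takes part in at most $3J$ applications of Lemma 6. Its tightness parameter during these applications is therefore at most $6J\eta=\varepsilon/2$.

After Step 4, the unmet demand $r$ satisfies $\|r\|_H\le\ell/(8\beta)$. Every edge of $H$ is longer than $\ell/\beta$, so $\|r\|_1\le1/4$. By Lemma 6(iii), the total absolute flow on the hub edges is at most

$$\frac{12\cdot3m^3\ell}{\eta\cdot\ell\beta}\le\frac14.$$

Deleting the hub leaves unmet demand of $\ell_1$-norm at most $1/2$. Lemma 7 applies and restores (I1) and (I2).

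It remains to check the frozen edges. The hub edges end with slopes of absolute value at most 2, so the stage changes $y$ by at most $2\ell\beta$ at each vertex. The slope of a frozen edge changes by at most $4\ell\beta/c_e$, and its flow does not change. This bound is at most $4/\beta$ when the edge first freezes, and it decreases geometrically afterwards. The total change is at most $8/\beta\le\varepsilon/2$, which proves (I3). ∎

This completes the proof of Theorem 3.

**Proof of Theorem 2.** Use a well-separated pair decomposition [6] to build a $(1+\varepsilon)$-spanner of $A\cup B$ with $O(n/\varepsilon^d)$ edges. Apply Theorem 3 with demand $-1$ on $A$ and $+1$ on $B$.

The flow is acyclic, so it decomposes into $n$ paths whose endpoints form a perfect matching $M$. To find $M$ without listing the paths, process the vertices in increasing order of $y$ and pass lists of source points along the flow edges. With balanced trees, each edge requires one split and one concatenation, each in $O(\log n)$ time.

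Summing Theorem 3(ii) along a flow path gives

$$y(b)-y(a)\ge(1-\varepsilon)\|ab\|\qquad\text{for }(a,b)\in M.$$

Summing Theorem 3(i) along a shortest path of the spanner gives

$$y(b)-y(a)\le(1+\varepsilon)^2\|ab\|\qquad\text{for all }(a,b)\in A\times B.$$

Let $M'\subseteq M$, and let $M''$ be any perfect matching of the endpoints of $M'$. The sum of $y(b)-y(a)$ is the same over both matchings. Hence

$$(1-\varepsilon)w(M')\le(1+\varepsilon)^2w(M'').$$

Running the algorithm with $\varepsilon/8$ in place of ε proves the theorem. ∎

## 7. CONCLUSION

An ε-approximate matching can satisfy an alternating cycle inequality in the true norm, with no additive slack, and still be computed in near-linear time. In the plane, it can be made non-crossing in almost-linear time. The latter bound falls short of near-linear only because it uses exact minimum-cost flows. Two questions remain:

- Can a non-crossing ε-approximate matching be computed in $O(n\,\mathrm{poly}(\log n,1/\varepsilon))$ time?
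- Can the two properties be obtained together in almost-linear time with no dependence on the spread?

## REFERENCES

[1] P. K. Agarwal, H.-C. Chang, S. Raghvendra, and A. Xiao. Deterministic, near-linear ε-approximation algorithm for geometric bipartite matching. *STOC*, 2022.

[2] P. K. Agarwal, A. Efrat, and M. Sharir. Vertical decomposition of shallow levels in 3-dimensional arrangements and its applications. *SIAM J. Comput.*, 1999.

[3] S. Bhore, S. Equbal, and R. Gurjar. Geometric bipartite matching is in NC. arXiv:2405.18833, 2024.

[4] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. *FOCS*, 2023.

[5] S. Cabello, S.-W. Cheng, O. Cheong, and C. Knauer. Geometric matching and bottleneck problems. *SoCG*, 2024.

[6] P. B. Callahan and S. R. Kosaraju. A decomposition of multidimensional point sets with applications to k-nearest-neighbors and n-body potential fields. *J. ACM*, 1995.

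[7] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[8] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*, 2022.

[9] R. Cole, J. S. Salowe, W. L. Steiger, and E. Szemerédi. An optimal-time algorithm for slope selection. *SIAM J. Comput.*, 1989.

[10] S. Dong, Y. Gao, G. Goranci, Y. T. Lee, R. Peng, S. Sachdeva, and G. Ye. Nested dissection meets IPMs: planar min-cost flow in nearly-linear time. *SODA*, 2022.

[11] E. Fox. A simple deterministic near-linear time approximation scheme for transshipment with arbitrary positive edge costs. *ESA*, 2024.

[12] E. Fox and J. Lu. A deterministic near-linear time approximation scheme for geometric transportation. *FOCS*, 2023.

[13] H. N. Gabow and R. E. Tarjan. Faster scaling algorithms for network problems. *SIAM J. Comput.*, 1989.

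[14] J. Gudmundsson, O. Klein, C. Knauer, and M. Smid. Small Manhattan networks and algorithmic applications for the earth mover's distance. *EuroCG*, 2007.

[15] J. Hershberger and S. Suri. Applications of a semi-dynamic convex hull algorithm. *BIT*, 1992.

[16] D. Kang and J. Payor. Flow rounding. arXiv:1507.08139, 2015.

[17] H. Kaplan, W. Mulzer, L. Roditty, P. Seiferth, and M. Sharir. Dynamic planar Voronoi diagrams for general distance functions and their algorithmic applications. *Discrete Comput. Geom.*, 2020.

[18] J. van Leeuwen and A. A. Schoone. Untangling a traveling salesman tour in the plane. *WG*, 1981.

[19] S. Raghvendra. A robust and optimal online algorithm for minimum metric bipartite matching. *APPROX/RANDOM*, 2016.

[20] V. Rozhoň, C. Grunau, B. Haeupler, G. Zuzic, and J. Li. Undirected (1+ε)-shortest paths via minor-aggregates: near-optimal deterministic parallel and distributed algorithms. *STOC*, 2022.

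[21] V. Rozhoň, B. Haeupler, A. Martinsson, C. Grunau, and G. Zuzic. Parallel breadth-first search and exact shortest paths and stronger notions for approximate distances. *STOC*, 2023.

[22] R. Sharathkumar. A sub-quadratic algorithm for bipartite matching of planar points with bounded integer coordinates. *SoCG*, 2013.

[23] R. Sharathkumar and P. K. Agarwal. A near-linear time ε-approximation algorithm for geometric bipartite matching. *STOC*, 2012.

[24] J. Sherman. Generalized preconditioning and undirected minimum-cost flow. *SODA*, 2017.
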